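\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\md}{md}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{\mathcal T}
\newcommand{\DO}{D^{\rm OPT}}
\newcommand{\DS}{D^{\rm SOS}}
\newcommand{\DM}{D^{\rm MIX}}
\newcommand{\DD}{D^{\rm DIAG}}
\newcommand{\DQ}{D^{\rm QT}}

\title{Reversing the Chain of Moment Relaxations of $f$-Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bach introduced a chain of lower bounds on an $f$-divergence that use only two moment matrices: an optimal but usually intractable bound, a sum-of-squares bound, and cheaper spectral bounds. We insert a stronger spectral relaxation into this chain and prove that the chain can be reversed. For the uniform reference measure, a closed-form version of our relaxation dominates the optimal bound once the moments are moved towards the reference by a factor $\gamma$. With $d$ features, $\gamma$ is an absolute constant for univariate trigonometric polynomials of any degree, and is $O(\log d)$ for Ising features. For true moment matrices on a torus of fixed dimension, it is polylogarithmic in $d$. For every operator convex $f$, the worst-case factor has the same order as that of the sum-of-squares bound, on tori of any fixed dimension and on hypercubes at any fixed degree. The earlier spectral bounds do not have this property.
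\end{abstract}

\section{Introduction}

For a convex function $f$ and finite positive measures $p\ll q$ on a compact set $\X$, the $f$-divergence is
\[
D(p\|q)=\int_\X f\Big(\frac{dp}{dq}\Big)\,dq .
\]
The Kullback--Leibler (KL) divergence corresponds to $f(t)=t\log t-t+1$. Given a feature map $\varphi:\X\to\mathbb C^d$, Bach~\cite{B24} studied two dual tasks.

\begin{itemize}
\item[(1)] \textbf{Bounding divergences from moments.} We know only $A=\int\varphi\varphi^*dp$ and $B=\int\varphi\varphi^*dq$, and we want a lower bound on $D(p\|q)$. The main result of~\cite{B24} is a chain of jointly convex bounds
\begin{equation}\label{chain}
D(p\|q)\ge \DO\ge\DS\ge\DQ\ge\tilde D^{\rm QT}_{\max}\ge\tilde D^{\rm QT}_{\rm standard}.
\end{equation}
Here $\DO$ is the best bound that $(A,B)$ allow, $\DS$ uses sums of squares (SOS), and the last three come from quantum divergences.

\item[(2)] \textbf{Bounding partition functions.} Conjugating each relaxation in~\eqref{chain} with respect to $A$ gives an upper bound on the $f$-partition function of a potential $\varphi^*H\varphi$.
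\end{itemize}

All these inequalities point one way. The experiments in~\cite{B24} suggest that spectral bounds lose little against SOS, but \eqref{chain} does not limit the loss. We know of no converse at fixed features in later work either. Beyler and Bach~\cite{BB} develop the spectral bounds for Ising models and leave guarantees open. The error bounds of~\cite{B23,B26} concern smooth positive densities and rich feature spaces. The guarantees of~\cite{LR16,JKR} concern Ising partition functions and use other surrogates for the Shannon entropy.

\paragraph{Contributions.}
In Section~\ref{s:new} we define a relaxation $\DM$ with $\DQ\le\DM\le\DS$ for every feature map, together with a version $\DD$ that needs no semidefinite program. In Section~\ref{s:main} we state two-sided bounds
\[
\DO\big(I+\tfrac1\gamma(A-I)\,\big\|\,I\big)\le\DD(A\|I)\le\DO(A\|I)
\]
for trigonometric polynomials and for the Boolean hypercube, with no regularity assumption. In the worst case, $\gamma$ has the same order as for $\DS$. We also show that the spectral bounds in~\eqref{chain} can need a larger order. The proofs are in Sections~\ref{s:trig} and~\ref{s:ising} and in the appendices.

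Our benchmark is $\DO$, because the moments do not determine $D(p\|q)$. Except in Theorem~\ref{t:pairs}, the converse bounds take the reference moments to be those of the uniform distribution, as in the experiments of~\cite{B24,BB}.

\section{Review of moment relaxations}

\subsection{Operator convex functions}

Throughout, $f$ is operator convex on $(0,\infty)$ and not identically zero, with $f(1)=f'(1)=0$. These functions are the mixtures of weighted $\chi^2$-functions~\cite{LR99,B24,B26}:
\begin{equation}\label{mix}
f(1+\delta)=\int_{[0,1]}\psi_\rho(\delta)\,d\nu(\rho),\qquad \psi_\rho(\delta)=\frac{\delta^2}{1+\rho\delta}.
\end{equation}
Our statements are unchanged when $f$ is rescaled, so we take $\nu$ to be a probability measure. Then
\begin{equation}\label{elem}
f(1+\delta)\ge\frac{\delta^2}{2+\delta}\quad(\delta\ge-1),\qquad f(1+\delta)\le2\delta^2\quad(|\delta|\le\tfrac12).
\end{equation}
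For KL we have $d\nu=2(1-\rho)d\rho$. For the $\alpha$-divergence we have $f''(t)=2t^{\alpha-2}$.

\subsection{The chain of bounds}

Let $\varphi$ be continuous with $\|\varphi(x)\|^2=d$, and let $\Sigma_p=\int\varphi\varphi^*dp$. The mass of $p$ is $\tau(\Sigma_p)$, where $\tau=\frac1d\tr$. Let $\C$ be the cone of all $\Sigma_p$ with $p\ge0$, let $\mathcal V$ be its real span, and let $\widehat\C$ be the cone of positive semidefinite matrices in $\mathcal V$. The sections $\{\tau=1\}$ of the two cones are $\K\subset\widehat\K$.

The optimal bound is $\DO(A\|B)=\inf\{D(p\|q):\Sigma_p=A,\ \Sigma_q=B\}$. By~\cite[Appendix~E]{B24}, it equals
\begin{equation}\label{primal}
\inf_\Lambda\ \int f(t)\,\tau(d\Lambda(t))\quad\text{such that}\quad\int d\Lambda(t)=B,\quad\int t\,d\Lambda(t)=A,
\end{equation}
over $\C$-valued measures $\Lambda$ on $\mathbb R_+$. The same formula with $\widehat\C$ gives $\DS$. When $\Lambda$ has atoms $P_k$ at points $t_k$, we speak of \emph{pieces} $P_k$ with \emph{ratios} $t_k$ and \emph{costs} $f(t_k)\tau(P_k)$.

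A \emph{metric} is a matrix $V\succeq0$ with $\varphi(x)^*V\varphi(x)=1$ for all $x$. It satisfies $\tr[V\Sigma]=\tau(\Sigma)$ on $\mathcal V$. For $A,B\succ0$, put $Q=B^{1/2}f(B^{-1/2}AB^{-1/2})B^{1/2}$. Then
\[
\DQ(A\|B)=\sup_{V\text{ metric}}\tr[VQ],\qquad \tilde D^{\rm QT}_{\max}(A\|B)=\tau(Q).
\]
When $B=I$, both $\tilde D^{\rm QT}_{\max}$ and $\tilde D^{\rm QT}_{\rm standard}$ equal $D^{\rm VN}(A\|I):=\tau(f(A))$, the von Neumann type bound.

\subsection{Examples}

We study two families, with degree $r\ge1$. In both, the features are characters of a group, and the uniform distribution $dx$ has moment matrix $I$.

\paragraph{Torus.} Here $\X=(\mathbb R/\mathbb Z)^n$ and $\varphi_\omega(x)=e^{2i\pi\omega^\top x}$ for $\omega\in\Omega=\{-r,\dots,r\}^n$. For $n=1$, the Carath\'eodory--Toeplitz theorem gives $\K=\widehat\K$.

\paragraph{Hypercube.} Here $\X=\{-1,1\}^n$ with $n\ge2r$, and $\varphi_S(x)=\prod_{i\in S}x_i$ for $|S|\le r$. For $r=1$ we call these the \emph{Ising features}. In that case $d=n+1$, $\widehat\K$ is the set of real correlation matrices, and $\K$ is the convex hull of the matrices $\xi\xi^\top$ with $\xi\in\{-1,1\}^d$.

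\paragraph{Notation.} For a Hermitian matrix $M$, we write $\|M\|$ for the operator norm and $\md(M)=\max_iM_{ii}$. The matrix $M^\circ$ is $M$ with its diagonal set to zero. If $M\succeq0$, then $\|M^\circ\|\le\|M\|$.

\section{Relaxed $f$-divergence based on a family of metrics}\label{s:new}

Let $A,B\succ0$ and $\Delta=A-B$. A generalized eigendecomposition gives $d$ vectors $z_\ell$ with $B=\sum_\ell z_\ell z_\ell^*$ and $A=\sum_\ell a_\ell z_\ell z_\ell^*$. Define
\[
Q_\rho=\Delta(B+\rho\Delta)^{-1}\Delta=\sum_\ell\psi_\rho(a_\ell-1)z_\ell z_\ell^* ,
\]
so that $Q=\int Q_\rho\,d\nu(\rho)$. The bound $\DQ$ uses one metric for all $\rho$. We choose a metric for each $\rho$:
\[
\DM(A\|B)=\int\sup_{V\text{ metric}}\tr[VQ_\rho]\,d\nu(\rho).
\]

\begin{lemma}\label{l:valid}
For every feature map, $\DM$ is jointly convex, and $\DQ\le\DM\le\DS$.
\end{lemma}

\begin{proof}
The matrix fractional map $(A,B)\mapsto Q_\rho$ is jointly convex. The first inequality moves a supremum inside an integral. For the second, let $\Lambda$ be a $\widehat\C$-valued measure that is feasible in~\eqref{primal} and has finite cost. For $\nu$-almost every $\rho$, integrate the positive semidefinite measure
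\[
\begin{pmatrix}\psi_\rho(t-1)&t-1\\ t-1&1+\rho(t-1)\end{pmatrix}\otimes d\Lambda(t)
\]
and take a Schur complement. This gives $Q_\rho\preceq\int\psi_\rho(t-1)d\Lambda(t)$. Hence $\tr[VQ_\rho]\le\int\psi_\rho(t-1)\tau(d\Lambda(t))$ for every metric $V$. It remains to integrate in $\rho$.
\end{proof}

\paragraph{Closed form.} In our examples, every coordinate projection is a metric. Therefore
\[
\md(Q)\le\DD(A\|B):=\int\md(Q_\rho)\,d\nu(\rho)\le\DM(A\|B).
\]
Computing $\DD$ takes one eigendecomposition and a one-dimensional integral. The bound of~\cite{B26} is the diagonal entry of $Q$ at the constant feature, so $\DD$ dominates it. For Ising features, the real part of a metric is diagonal with unit trace. Thus $\DM=\DD$ and $\DQ=\md(Q)$ in that case.

\paragraph{The gain over $\DQ$ is unbounded.} Take KL, Ising features and $B=I$. Let $A$ be block diagonal, with blocks $(1-2^{-k})I+2^{-k}\mathbf 1\mathbf 1^\top$ of size $M_k=2^{2^k}$ for $3\le k\le J$. Then $\DQ=\md(f(A))=O(1)$.

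On block $k$, the matrix $\Delta$ has the eigenvalue $2^{-k}(M_k-1)\ge M_k^{1/2}$, with a constant eigenvector. So $\md(Q_\rho)\ge2^{-k}/(4\rho)$ for $\rho\in[M_k^{-1/2},M_k^{-1/4}]$. These intervals do not overlap, and each contributes at least $(\log2)/16$ to $\DM$. Hence $\DM/\DQ$ is at least of order $\log\log d$.

\section{Converse bounds}\label{s:main}

Write $A_\theta=I+\theta(A-I)$. The \emph{distortion} $\gamma^\bullet$ of a relaxation $D^\bullet$ is the infimum of all $\gamma\ge1$ such that
\[
\DO(A_{1/\gamma}\|I)\le D^\bullet(A\|I)\quad\text{for all positive definite }A\in\widehat\K .
\]
By convexity, the left side is non-increasing in $\gamma$. A multiplicative comparison at the same $A$ is impossible in general, since $\DO(A\|I)=\infty$ outside $\K$.

\begin{lemma}\label{l:sos}
For every $f$, the distortion $\gamma^{\rm SOS}$ is the least $\gamma\ge1$ such that $A_{1/\gamma}\in\K$ for all $A\in\widehat\K$.
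\end{lemma}

\begin{proof}
For such a $\gamma$, the linear map $\Sigma\mapsto\gamma^{-1}\Sigma+(1-\gamma^{-1})\tau(\Sigma)I$ sends $\widehat\C$ into $\C$, preserves $\tau$ and fixes $I$. Applying it to $\Lambda$ in~\eqref{primal} gives $\DO(A_{1/\gamma}\|I)\le\DS(A\|I)$.

Conversely, suppose $0\prec t_1I\prec A\prec t_2I$. The pieces $(t_2I-A)/(t_2-t_1)$ and $(A-t_1I)/(t_2-t_1)$, with ratios $t_1$ and $t_2$, show that $\DS(A\|I)<\infty$. So $A_{1/\gamma}\in\K$ whenever $\gamma>\gamma^{\rm SOS}$. We conclude because $\K$ is closed.
\end{proof}

No relaxation below $\DS$ can have distortion less than $\gamma^{\rm SOS}$. Our main result shows that the closed form $\DD$ reaches this order.

\begin{theorem}\label{t:main}
Let $A\in\widehat\K$ be positive definite. Then
\[
\DO(A_{1/\gamma}\|I)\le\DD(A\|I)\le\DM(A\|I)\le\DS(A\|I)\le\DO(A\|I)
\]
in each of the following cases, with constants that do not depend on $f$.
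\begin{itemize}
\item[(a)] On the torus, if $A\in\K$, with $\gamma=C_n\log^{n-1}(2r+1)$. For $n=1$ this covers all of $\widehat\K$, and $\gamma$ is an absolute constant.
\item[(b)] For Ising features, with $\gamma=2400\log(16d)$.
\item[(c)] On the torus with $n\ge2$, with $\gamma=C_nd$. On the hypercube with $r\ge2$, with $\gamma=C_rd$.
\end{itemize}
The orders in (b) and (c) are optimal even for $\DS$. Namely, $\gamma^{\rm SOS}$ is at least $c\log d$, $c_nd$ and $c_rd$ respectively, for positive constants $c,c_n,c_r$.
\end{theorem}

For Ising features we also treat an arbitrary reference matrix.

\begin{theorem}\label{t:pairs}
For Ising features and all positive definite $A,B\in\widehat\K$, we have $\DO(A_\theta\|B_\theta)\le\DM(A\|B)$ with $\theta=1/(512\log^2(16d))$.
\end{theorem}

The last result concerns the spectral bounds of~\cite{B24}. It shows that one metric is enough for KL, but that $\DQ$ has a worse order than $\DM$ for $1<\alpha<2$.

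\begin{theorem}\label{t:old}
\begin{itemize}
\item[(a)] On the circle and for Ising features, $\gamma^{\rm VN}\ge\sqrt{d/8}$.
\item[(b)] For Ising features and the $\alpha$-divergence with $1<\alpha\le2$, we have $\gamma^{\rm QT}=\Theta_\alpha(\log^{2/\alpha}d)$.
\item[(c)] For Ising features and KL, $\gamma^{\rm QT}=\Theta(\log d)$.
\end{itemize}
\end{theorem}

\paragraph{Relaxed $f$-partition function.} Define $C^\bullet(H)=\sup_A\{\tr[HA]-D^\bullet(A\|I)\}$ over positive definite $A\in\widehat\K$. By convexity, allowing singular $A$ would not change the value. We may assume $\tr H=0$, after subtracting a constant from the potential. Then $\tr[HA]=\tr[\gamma HA_{1/\gamma}]$, so for every $\gamma>\gamma^{\rm DIAG}$,
\[
C^{\rm OPT}(H)\le C^{\rm SOS}(H)\le C^{\rm MIX}(H)\le C^{\rm DIAG}(H)\le C^{\rm OPT}(\gamma H).
\]
Thus the whole chain loses no more than a change of temperature by the factor $\gamma$.

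\section{Trigonometric polynomials}\label{s:trig}

We prove Theorem~\ref{t:main}(a). In this section, the constants in $\lesssim$ depend only on $n$. Put $L=2r+1$, $\kappa=\log^{n-1}L$ and $\sigma^2=\md(f(A))$, and assume $\sigma>0$, since otherwise $A=I$. We construct $p$ and $q$ with $\Sigma_p=A_\theta$, $\Sigma_q=I$ and $D(p\|q)\le\sigma^2$, where $1/\theta\lesssim\kappa$. As $\sigma^2\le\min(\DD,\DQ)$, the result holds for $\DQ$ as well.

Write $A=\Sigma_\mu$ for a probability measure $\mu$. We keep the concentrated part of $\mu$, and replace the rest by a bounded function with the same moments and a small $L^2$ norm.

\subsection{Heavy and light cubes}

Let $\T$ be the space of trigonometric polynomials with frequencies in $[-2r,2r]^n$. Partition $\X$ into cubes $X_j$ of side $1/(2L)$. On an interval $J$ we have $|J|\sup_J|h|\le\int_J|h|+|J|\int_J|h'|$. Apply this in each variable and use Bernstein's inequality $\|\partial_ih\|_1\le4\pi r\|h\|_1$. We obtain
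\begin{equation}\label{samp}
\sum_j|X_j|\sup_{X_j}|h|\le5^n\|h\|_1\qquad(h\in\T).
\end{equation}
Let $a_j=\mu(X_j)/|X_j|$ and $\beta=2\cdot5^n$. Call $X_j$ \emph{heavy} if $a_j>\beta$. Let $\mu_1$ be the restriction of $\mu$ to the heavy cubes, let $\eta$ be its mass, and let $\mu_0=\mu-\mu_1$.

The function $F=\varphi^*A\varphi/d$ is the Fej\'er mean of $\mu$. Jensen's inequality gives $\int f(F)dx\le\tau(f(A))\le\sigma^2$; compare~\cite[Section~4.1]{B23}. The Fej\'er kernel is at least $(4L/\pi^2)^n$ on $[-\frac1{2L},\frac1{2L}]^n$, so $F\ge a_j/5^n$ on $X_j$. On a heavy cube this gives $F-1\ge a_j/\beta>1$. Together with~\eqref{elem},
\begin{equation}\label{heavy}
\sum_{j\text{ heavy}}|X_j|\,f(1+a_j/\beta)\le\sigma^2,\qquad\eta\le3\beta\sigma^2 .
\end{equation}
The centered light part is the functional $E(h)=\int h\,d\mu_0-(1-\eta)\int h\,dx$ on $\T$.

\begin{lemma}\label{l:two}
For $h\in\T$, we have $|E(h)|\lesssim\|h\|_1$ and $|E(h)|\lesssim\sigma\|h\|_2+\sigma^2\|h\|_\infty$.
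\end{lemma}

\begin{proof}
The first bound follows from~\eqref{samp}. For the second, \eqref{heavy} shows that it suffices to bound $\int h\,(d\mu-dx)$.

Suppose first that the frequencies of $h$ lie in $\Omega-\omega$ for some $\omega\in\Omega$. Then $h=(v^*\varphi)\bar\varphi_\omega$ for a vector $v$, and $|h|^2\in\T$. With $\Delta=A-I$ and the basis vector $e_\omega$, the integral equals $v^*\Delta e_\omega$. By Cauchy--Schwarz, \eqref{elem} and~\eqref{samp},
\[
|v^*\Delta e_\omega|^2\le\big[\Delta^2(A+I)^{-1}\big]_{\omega\omega}\,v^*(A+I)v\le\sigma^2\!\int|h|^2(d\mu+dx)\lesssim\sigma^2\big(\|h\|_2^2+\eta\|h\|_\infty^2\big).
\]
For general $h$, use the Fourier multipliers $\prod_i(1-|\omega_i-k_ir|/r)_+$ with $k\in\{-2,\dots,2\}^n$. They sum to one on $[-2r,2r]^n$. They are given by modulated Fej\'er kernels, so they contract $L^2$ and $L^\infty$. In each coordinate, each of the resulting $5^n$ parts of $h$ has frequencies in $[-2r,0]$, $[-r,r]$ or $[0,2r]$. The first case therefore applies to each part.
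\end{proof}

\subsection{A bounded representative of the light part}

The next proof uses truncation by an outer function, a classical device for Hardy spaces~\cite{Bou,Kis}.

\begin{lemma}\label{l:rep}
There is a real function $g$ with $\|g\|_\infty\lesssim\kappa$ and $\|g\|_2\lesssim\kappa\sigma$ such that $E(h)=\int gh\,dx$ on $\T$.
\end{lemma}

\begin{proof}
Let $h\in\T$ be real and nonzero, scaled so that $\int\min(|h|,h^2)=\sigma^2$. Put $u=\log^+|h|$ and $w=e^{-u-i\tilde u}$, where $\tilde u$ is the conjugate function of $u$ in the variable $x_1$. Then $|w|=\min(1,1/|h|)$, the function $w$ has no negative frequencies in $x_1$, and $\int w\,dx_1=\exp(-\int u\,dx_1)$. Hence $\|1-w\|_2^2\le2\int u\le2\sigma^2$. Separating the sets $\{|h|>1\}$ and $\{|h|\le1\}$ in the last bound below, we get
\[
\|hw\|_\infty\le1,\qquad\|hw\|_2\le\sigma,\qquad\|h(1-w)\|_1\le2\sigma^2+\sigma\|1-w\|_2\le4\sigma^2 .
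\]
Let $M$ be the Fourier multiplier with symbol
\[
\Big(1-\frac{|\omega_1+2r|}{4r}\Big)_+\ \prod_{i\ge2}1_{|\omega_i|\le2r}.
\]
Its kernel is the product of a modulated Fej\'er kernel and $n-1$ Dirichlet kernels. So its norm on every $L^p$ is $\lesssim\kappa$. On $[-2r,2r]^n$ its symbol is $\frac12-\frac{\omega_1}{4r}$, which gives $h=2\operatorname{Re}Mh$.

All frequencies of $hw$ satisfy $\omega_1\ge-2r$, so $b=2\operatorname{Re}M(hw)$ lies in $\T$. Moreover $\|b\|_\infty\lesssim\kappa$, $\|b\|_2\lesssim\kappa\sigma$ and $\|h-b\|_1\lesssim\kappa\sigma^2$. Apply the first bound of Lemma~\ref{l:two} to $h-b$ and the second to $b$. This gives $E(h)\lesssim\kappa\sigma^2$.

Let $\mathcal G$ be the set of real functions $g$ with $\|g\|_\infty\le1$ and $\|g\|_2\le\sigma$. Clipping $h$ to $[-1,1]$ gives an element $g\in\mathcal G$ with $\int gh=\sigma^2$. Thus $E(h)\lesssim\kappa\sup_{g\in\mathcal G}\int gh$, and by homogeneity this holds for all real $h\in\T$. The functionals induced by $\mathcal G$ form a compact convex set, so the lemma follows by separation.
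\end{proof}

\subsection{Construction of the two measures}

Let $\lambda=\sum_{j\text{ heavy}}\mu|_{X_j}/(\beta a_j)$. By~\eqref{samp}, $|\int h\,d\lambda|\le\frac12\|h\|_1$ on $\T$. By Hahn--Banach, there is a real function $\ell$ with $|\ell|\le\frac12$ and $\int h\,d\lambda=\int h\ell\,dx$ on $\T$. Define
\[
q=\tfrac12dx+\lambda+(\tfrac12-\ell)dx,\qquad
p=\big(\tfrac12+\theta(g-\eta)\big)dx+(\lambda+\theta\mu_1)+(\tfrac12-\ell)dx .
\]
Then $\Sigma_q=I$ and $\Sigma_p=A_\theta$. Take $\theta=c_n/\kappa$, with $c_n$ so small that $\theta\le\beta^{-2}$ and $2\theta\|g-\eta\|_\infty\le\frac12$. The divergence is convex and homogeneous, hence subadditive. With~\eqref{elem}, this gives
\[
D(p\|q)\le4\theta^2\|g-\eta\|_2^2+\frac1\beta\sum_{j\text{ heavy}}|X_j|\,f(1+\theta\beta a_j).
\]
The second term is at most $\sigma^2/2$ by~\eqref{heavy}. Since $\eta\le\sqrt\eta\lesssim\sigma$, so is the first when $c_n$ is small enough. This proves Theorem~\ref{t:main}(a).\qed

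\section{Ising features on the Boolean hypercube}\label{s:ising}

We cut the spectrum of $A-I$ into layers and round each layer to a true moment matrix. Throughout, $G=8\log(16d)\ge27$.

\subsection{Exact rounding}

The constraints in~\eqref{primal} must hold exactly. To meet them, we combine Krivine's sine transform~\cite{Kri} with the clipped Gaussian rounding used in~\cite{Meg,CW}.

\begin{lemma}\label{l:round}
Let $R\succeq0$ be real with $\md(R)\le1$, and let $L\ge1$.
\begin{itemize}
\item[(a)] If $Y$ is real symmetric with zero diagonal and $\|Y\|\le\frac12$, then $I+Y\in\K$.
\item[(b)] We have $4\log(4L)I+R^\circ+N^\circ\in\C$ for some $N\succeq0$ with $\md(N)\le\frac1{2L}$ and $\|N\|\le\frac{\|R\|+1}{2L}$.
\item[(c)] If $\|R\|\le L$, then $8\log(4L)I+R^\circ\in\C$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The $k$-th entrywise power $Y^{\odot k}$ has norm at most $\|Y\|^k$. So the entrywise sine of $\frac\pi2Y$ has norm at most $\sinh\frac\pi4<1$. Adding $I$ to it gives a covariance matrix. By the arcsine law, the signs of a centered Gaussian vector with this covariance have moment matrix $I+Y$.

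(b) Let $\zeta$ be a centered Gaussian vector with covariance $R'=I+R^\circ\succeq0$, and let $u^2=2\log(4L)$. Let $y_i$ be $\zeta_i/u$ clipped to $[-1,1]$. The normalized Hermite coefficients $b_k$ of this odd function of $\zeta_i$ satisfy
\[
b_1=\frac{\mathbb P(|\zeta_i|\le u)}u\ge\frac3{4u},\qquad\sum_{k\ge2}b_k^2\le\frac{\E(|\zeta_i|-u)_+^2}{u^2}\le\frac{e^{-u^2/2}}{u^2}=\frac1{4Lu^2}.
\]
Given $\zeta$, draw independent signs with means $y_i$. Their moment matrix is $I+b_1^2(R^\circ+N^\circ)$, where $N=b_1^{-2}\sum_{k\ge2}b_k^2(R')^{\odot k}$. The weights in $N$ sum to at most $1/(2L)$. Schur's product theorem gives $0\preceq(R')^{\odot k}\preceq\|R'\|I$, and $\|R'\|\le\|R\|+1$. Finally, $b_1^{-2}\le4\log(4L)$ and $I\in\C$.

(c) Here $\|N^\circ\|\le1$, so $2I-N^\circ\in\C$ by (a). Add this matrix to the one in (b).
\end{proof}

\subsection{Layers}

We end a layer only when the level has doubled and the remaining tail has halved. This stopping rule is familiar from interpolation theory~\cite{BK}. It makes one choice of layers work for all $\rho$.

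\begin{lemma}\label{l:layer}
Let $(W_\ell)$ be a nonempty finite family of positive semidefinite $d\times d$ matrices with $\tr W_\ell\ge\frac12$ and $\md(\sum_\ell W_\ell)\le1$. Given $\delta_\ell>0$, put $S=\sum_\ell\delta_\ell W_\ell$ and $\Psi_\rho=\sum_\ell\psi_\rho(\delta_\ell)W_\ell$. There are at most $G/5$ triples $(\Lambda_j,T_j,\mu_j)$, $j=0,1,\dots$, with $\Lambda_j\succeq0$, such that:
\begin{itemize}
\item[(i)] $\sum_jT_j\Lambda_j=S$, $\ \sum_j\Lambda_j\preceq\sum_\ell W_\ell$, and $\md(\Lambda_j)\le\mu_j$;
\item[(ii)] $\mu_0=1$, $\ T_0=\md(S)$, $\ \frac1{4d}\le\mu_j\le2^{-j}$, $\ 0<T_j\le2\max_\ell\delta_\ell$, and $\sum_j\mu_jT_j\le3T_0$;
\item[(iii)] for each $j$ there is an index $i$ such that $\mu_j\psi_\rho(T_j)\le4(\Psi_\rho)_{ii}$ for all $\rho\in[0,1]$;
\item[(iv)] $\sum_j\mu_j\psi_\rho(sT_j)\le(2Gs^2+24s)\md(\Psi_\rho)$ for all $\rho,s\in[0,1]$.
\end{itemize}
\end{lemma}

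\begin{proof}
The tail $\sigma(T)=\md(\sum_{\delta_\ell>T}\delta_\ell W_\ell)$ is a non-increasing, right-continuous step function. Set $T_{-1}=0$ and $T_0=\sigma(0)$. For $j\ge1$, as long as $\sigma(T_{j-1})>0$, set
\[
T_j=\min\{T\ge2T_{j-1}:\ \sigma(T)\le\sigma(T_{j-1})/2\}.
\]
Put $\sigma_j=\sigma(T_{j-1})$, $\mu_j=\sigma_j/T_j$ and $\Lambda_j=T_j^{-1}\sum_{T_{j-1}<\delta_\ell\le T_j}\delta_\ell W_\ell$.

We have $\sigma_1\le\sigma_0=T_0$, and $\sigma_{j+1}\le\sigma_j/2$ for $j\ge1$. Hence $\sum_{j\ge k}\sigma_j\le3\sigma_k$ and $\mu_j\le2^{-j}$. With $\delta_*=\max_\ell\delta_\ell$, we also have $T_j\le2\delta_*$ and $\sigma_j\ge\delta_*/(2d)$. So $\mu_j\ge1/(4d)$, and the process stops after at most $\log_2(8d)\le G/5$ layers. This proves (i) and (ii).

For $j=0$, (iii) is Jensen's inequality at an index where $S_{ii}=T_0$. For $j\ge1$, we have $\sigma(T_j/2)\ge\sigma_j/2$. This is immediate if $T_j=2T_{j-1}$, and follows from the minimality of $T_j$ otherwise. Let $i$ attain the maximum in $\sigma(T_j/2)$. Since $\psi_\rho(\delta)/\delta$ increases with $\delta$,
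\[
(\Psi_\rho)_{ii}\ge\frac{\sigma_j}2\cdot\frac{T_j/2}{1+\rho T_j/2}\ge\frac14\mu_j\psi_\rho(T_j).
\]

For (iv), if $\rho T_j\le1$ then $\psi_\rho(sT_j)\le2s^2\psi_\rho(T_j)$. By (iii), each such term is at most $8s^2\md(\Psi_\rho)$. If $k$ is the first index with $\rho T_k>1$, then
\[
\sum_{j\ge k}\mu_j\psi_\rho(sT_j)\le\frac s\rho\sum_{j\ge k}\sigma_j\le\frac{3s\sigma_k}\rho\le6s\mu_k\psi_\rho(T_k)\le24s\md(\Psi_\rho).\qedhere
\]
\end{proof}

\subsection{Uniform reference: proof of Theorem~\ref{t:main}(b)}\label{s:unif}

Assume $\Delta=A-I\ne0$, and put $\chi_\rho=\md(\psi_\rho(\Delta))$. Apply Lemma~\ref{l:layer} separately to the positive and negative parts $\Delta_\pm$ of $\Delta$, with rank-one eigenprojections as the $W_\ell$. Since $\Delta$ has zero diagonal and $\Delta\succeq-I$, both families have the same $T_0=\md(\Delta_-)\le1$. Both satisfy $\Psi_\rho\preceq\psi_\rho(\Delta)$, because $\psi_\rho(|\delta|)\le\psi_\rho(\delta)$. Merging the two lists, with signs $\varepsilon_j$, we get
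\[
\Delta=\sum_j\varepsilon_jT_j\Lambda_j=\sum_j\varepsilon_jT_j\Lambda_j^\circ,\qquad\sum_j\Lambda_j\preceq I .
\]
Let $m_j=8\mu_j\log(4/\mu_j)$. By (ii), $m_j\le G\mu_j$ and $\sum_jm_j\le16\log2\sum_{k\ge0}(k+2)2^{-k}\le75$. Put $c=1/300$, take $0<s\le1/G$, and let $e=cs\sum_j\varepsilon_jT_jm_j$. By (ii), $|e|\le T_0/100$. We use the following pieces:
\[
\begin{array}{ll}
c\,(m_jI+\Lambda_j^\circ)&\text{with ratio }1+\varepsilon_jsT_j,\\[2pt]
\frac14I&\text{with ratio }1-4e,\\[2pt]
\big(\frac34-c\sum_jm_j\big)I-c\sum_j\Lambda_j^\circ&\text{with ratio }1.
\end{array}
\]
The first pieces lie in $\C$ by Lemma~\ref{l:round}(c), with $R=\Lambda_j/\mu_j$ and $L=1/\mu_j$. The last lies in $\C$ by Lemma~\ref{l:round}(a). The pieces sum to $I$, and their sum weighted by the ratios is $I+cs\Delta$.

For negative layers, $sT_j\le2/G\le\frac13$. So all ratios are positive, and $\psi_\rho(-sT_j)\le2\psi_\rho(sT_j)$ for these layers. The total cost for the function $\psi_\rho$ is therefore at most
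\begin{equation}\label{cost}
cG\sum_{\varepsilon_j=1}\mu_j\psi_\rho(sT_j)+2cG\sum_{\varepsilon_j=-1}\mu_j\psi_\rho(sT_j)+8e^2,\qquad\text{where }8e^2\le\frac{\psi_\rho(T_0)}{500}.
\end{equation}
Take $s=1/G$. By (iii) and (iv), this cost is at most $(78c+\frac4{500})\chi_\rho\le\chi_\rho$. The pieces and ratios do not depend on $\rho$. Integrating against $\nu$ gives $\DO(A_{1/(300G)}\|I)\le\DD(A\|I)$.\qed

\medskip
In particular, a single pair $(p,q)$ serves for all operator convex $f$.

\subsection{General reference: proof of Theorem~\ref{t:pairs}}

Let $A'=(A+I)/2$ and $B'=(B+I)/2$. The matrix $Q_\rho'$ of this pair satisfies $Q'_\rho\preceq Q_\rho$. Write $B'=\sum_\ell z_\ell z_\ell^\top$ and $A'=\sum_\ell a_\ell z_\ell z_\ell^\top$, with $d$ terms, and set
\[
W_\ell=\min(1,a_\ell)z_\ell z_\ell^\top,\qquad\delta_\ell=\max(a_\ell,1/a_\ell)-1,\qquad W=\sum_\ell W_\ell .
\]
The square matrices with columns $z_\ell$ and $\sqrt{a_\ell}z_\ell$ have singular values at least $1/\sqrt2$, so $\tr W_\ell\ge\frac12$. Let $S_+$ and $S_-$ be the sums of $\delta_\ell W_\ell$ over $a_\ell>1$ and over $a_\ell<1$. Then $A'=W+S_+$ and $B'=W+S_-$.

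Apply Lemma~\ref{l:layer} to these two families, which share the same $T_0\le1$. (If $A=B$, there are no layers.) The identity
\begin{equation}\label{rev}
\psi_\rho(a-1)=a\,\psi_{1-\rho}(1/a-1)
\end{equation}
shows that $\Psi_\rho\preceq Q_\rho'$ for the first family and $\Psi_{1-\rho}\preceq Q'_\rho$ for the second.

Put $\eta=1/(4G^2)$. By Lemma~\ref{l:round}(c) with $L=d$, the matrices
\[
P_j=\eta(G\mu_jI+\Lambda_j^\circ),\qquad P_*=\eta\Big(GI+\big(W-\textstyle\sum_j\Lambda_j\big)^\circ\Big)
\]
lie in $\C$. We build $(\Sigma_p,\Sigma_q)$ by adding $(P_*,P_*)$, the pairs $((1+T_j)P_j,P_j)$ from the first family, and the pairs $(P_j,(1+T_j)P_j)$ from the second. The off-diagonal parts are then $\frac\eta2A^\circ$ and $\frac\eta2B^\circ$. The two masses are at most $8\eta G\le\frac12$, and they differ by at most $3\eta GT_0$. We bring both masses to one by adding a pair of multiples of $I$.

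Let $\chi_\rho=\md(Q_\rho)$. By (iii) and~\eqref{rev}, the layers have $\psi_\rho$-cost at most $\eta G\cdot\frac{2G}5\cdot4\chi_\rho=\frac25\chi_\rho$. Since $T_0^2\le2\psi_\rho(T_0)\le8\chi_\rho$, the last pair costs at most $2(3\eta GT_0)^2\le9\chi_\rho/G^2$. The total is at most $\chi_\rho$. Integrating in $\rho$ proves the theorem, with $\theta=\eta/2$.\qed

\section{Conclusion}

Table~\ref{tab} summarizes the distortions. In every row, one eigendecomposition and a scalar integral give a bound with the same order of distortion as SOS. In the last two rows this order is large for SOS itself. On the torus, the large factor comes from matrices outside $\K$, since Theorem~\ref{t:main}(a) gives a polylogarithmic factor for true moments.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Features & SOS & MIX and DIAG & QT\\
\hline
Circle & $1$ & $\Theta(1)$ & $\Theta(1)$\\
Ising, KL & $\Theta(\log d)$ & $\Theta(\log d)$ & $\Theta(\log d)$\\
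Ising, $1<\alpha\le2$ & $\Theta(\log d)$ & $\Theta(\log d)$ & $\Theta_\alpha(\log^{2/\alpha}d)$\\
Torus, fixed $n\ge2$ & $\Theta(d)$ & $\Theta(d)$ & $\Theta(d)$\\
Hypercube, fixed $r\ge2$ & $\Theta(d)$ & $\Theta(d)$ & $\Theta(d)$\\
\hline
\end{tabular}
\caption{Distortions. The entries for SOS, MIX and DIAG hold for every operator convex $f$.}\label{tab}
\end{table}

We have not optimized the constants. We also make no claim of sharpness for the logarithmic powers in Theorem~\ref{t:main}(a) with $n\ge2$ or in Theorem~\ref{t:pairs}.

\appendix

\section{Lower bounds for Ising features and proof of Theorem~\ref{t:old}}

\paragraph{A building block.} We use a net of the sphere, as in the integrality gap of Alon, Makarychev, Makarychev and Naor~\cite{AMMN}. Take a $\frac12$-net of the unit sphere of $\mathbb R^m$ with at most $5^m$ points. List its images under all combinations of sign changes and cyclic shifts, with multiplicity, as $u_1,\dots,u_N$. Then $m\le N\le m10^m$ and $\frac1N\sum_au_au_a^\top=I/m$. So the Gram matrix is $R=\frac NmP$ for a projection $P$ of rank $m$. The net property gives
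\begin{equation}\label{net}
m\|Py\|_2^2/N\le4\|Py\|_\infty^2\qquad(y\in\mathbb R^N).
\end{equation}
For an integer $M\ge1$ and $0<\epsilon<1$, consider the block $(1-\epsilon)I+\epsilon R\otimes\mathbf 1_M\mathbf 1_M^\top$. Put $w=m/(NM)$ and $T=\epsilon/w$. The eigenvalues of the block are $1-\epsilon$ and $1-\epsilon+T$. The eigenprojection of the second has constant diagonal $w$.

\begin{lemma}\label{l:test}
Suppose $A$ has this diagonal block, $\theta\le1$ and $\theta T\ge16N^2$. There is a function $U:\X\to[0,1]$ such that $\E_qU\le mw/8$ whenever $\Sigma_q=I$, and $\E_pU\ge\theta\epsilon m/16$ whenever $\Sigma_p=A_\theta$.
\end{lemma}

\begin{proof}
Let $y_a\in[-1,1]$ be the average of the $M$ features attached to $u_a$. Then $\E_qyy^\top=I/M$ and $\E_pyy^\top=(1-\theta\epsilon)I/M+\theta\epsilon R$. Put $Z=m\|Py\|_2^2/(8N)$ and $U=\min(1,Z)$. We have $\E_qZ=mw/8$ and $\E_pZ\ge\theta\epsilon m/8$.

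By~\eqref{net}, $Z\le\frac12(1+\|y-Py\|_2)^2\le1+\|y-Py\|_2^2$. Hence $U\ge Z-\|y-Py\|_2^2$. Finally, $\E_p\|y-Py\|_2^2\le N/M=N^2w/m\le\theta\epsilon m/16$.
\end{proof}

Both constructions below have size $e^{O(m)}$. Padding with an identity block lets us take $m$ of order $\log d$ for all large $d$.

\paragraph{Sharpness in Theorem~\ref{t:main}(b).} Take $m\ge33$, $\epsilon=\frac12$, $\theta=33/m$ and $M=m^2N$. If $A_\theta$ were in $\K$, Lemma~\ref{l:test} would give $\E_pU>1$. By Lemma~\ref{l:sos}, $\gamma^{\rm SOS}\ge m/33$. This recovers the gap of~\cite{AMMN}.

\paragraph{Proof of Theorem~\ref{t:old}(a).} In both cases $A=I+\frac12(e_1e_d^\top+e_de_1^\top)$ lies in $\widehat\K$, and $D^{\rm VN}(A\|I)\le1/d$ by~\eqref{elem}. Suppose $\Sigma_p=A_\theta$ and $\Sigma_q=I$, and let $t=dp/dq$. Testing against $\operatorname{Re}(\varphi_1\bar\varphi_d)$, and then using Cauchy--Schwarz and~\eqref{elem}, gives $\theta/2\le\E_q|t-1|\le\sqrt{2D(p\|q)}$. So $\DO(A_\theta\|I)\ge\theta^2/8$, which proves the claim.

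\paragraph{Proof of Theorem~\ref{t:old}(b), lower bound.} Let $A$ have $m$ blocks, with parameters
\[
M_k=4^k(16m^2N^2)^2,\qquad w_k=\frac m{NM_k},\qquad\epsilon_k=w_k^{1-1/\alpha},\qquad T_k=w_k^{-1/\alpha}\qquad(1\le k\le m).
\]
Since $w_kT_k^\alpha=1$, we have $\DQ(A\|I)=\md(f(A))\le C_\alpha$.

Let $m^{-2}\le\theta\le1$, so that Lemma~\ref{l:test} applies to every block. Suppose $\Sigma_p=A_\theta$ and $\Sigma_q=I$, and let $t=dp/dq$. For $v\in[\theta T_k/8,\theta T_k/4]$, the function $U_k$ of block $k$ gives
\[
\E_q(t-v)_+\ge\E_pU_k-v\,\E_qU_k\ge\theta\epsilon_km/32 .
\]
These intervals lie in $[1,\infty)$ and do not overlap, since $T_{k+1}\ge2T_k$. Therefore
\[
D(p\|q)\ge\int_1^\infty f''(v)\,\E_q(t-v)_+\,dv\ge\sum_{k=1}^m\frac{\theta\epsilon_km}{32}\cdot\frac{(\theta T_k)^{\alpha-1}}8=\frac{\theta^\alpha m^2}{256}.
\]
For large $m$, this exceeds $C_\alpha$ at $\theta=(257C_\alpha)^{1/\alpha}m^{-2/\alpha}$, where we take $C_\alpha\ge1$. So $\gamma^{\rm QT}\ge c_\alpha m^{2/\alpha}$.

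\paragraph{Proof of Theorem~\ref{t:old}(b), upper bound.} Use the pieces of Section~\ref{s:unif} with $s=G^{-2/\alpha}$. Since $f''(1+sv)\le s^{\alpha-2}f''(1+v)$ for $v\ge0$, we have $f(1+sT)\le s^\alpha f(1+T)$. Integrating Lemma~\ref{l:layer}(iii) gives $\mu_jf(1+T_j)\le4\DQ$. Integrating~\eqref{cost} then bounds the cost by $(\frac{12}5cG^2s^\alpha+\frac4{500})\DQ\le\DQ$. Hence $\gamma^{\rm QT}\le300G^{2/\alpha}$.

\paragraph{Proof of Theorem~\ref{t:old}(c).} Only the upper bound remains. Here the constants in $\lesssim$ are absolute. Let $D=\md(f(A))$, $\Delta=A-I$ and $L_k=2^{2^k}$. Split $\Delta=S_0+\sum_{k\ge1}S_k$, where $S_0$ carries the eigenvalues at most $2$ and $S_k$ those in $(L_{k-1},L_k]$. Below, $k\ge1$ ranges over the nonzero $S_k$, so $2^k\lesssim G$.

We have $\md(S_k)\le\md(\Delta_+)\le1$. Also $\md(S_k)\lesssim2^{-k}D$, because $\delta\log\delta\lesssim f(1+\delta)$ for $\delta\ge2$. Lemma~\ref{l:round}(b), applied to $S_k/\md(S_k)$ with $L=L_k^2$, gives
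\[
Z_k=z_kI+S_k^\circ+N_k^\circ\in\C,\qquad z_k\lesssim\min(2^k,D),\qquad\|N_k\|\le L_k^{-1},\qquad\md(N_k)\lesssim DL_k^{-2},
\]
with $N_k\succeq0$. Put $\Delta_1=\sum_k(S_k+N_k)^\circ$ and $\Delta_2=\Delta-\Delta_1=(S_0-\sum_kN_k)^\circ$.

For $\Delta_1$, take the pieces $c'Z_k/L_k^2$ with ratios $1+L_k^2/G$, where $c'$ is a small absolute constant. Their masses and off-diagonal norms sum to $O(c')$. Their total cost is $\lesssim(c'/G)\sum_k2^kz_k\lesssim c'D$. The excess mass $e=(c'/G)\sum_kz_k$ satisfies $e\lesssim c'\min(1,\sqrt D)$, because $z_k\lesssim\min(2^k,2^{k/2}\sqrt D)$. As in Section~\ref{s:unif}, add the piece $\frac14I$ with ratio $1-4e$, and complete the sum to $I$ by a piece with ratio one. This gives $\DO(I+c'\Delta_1/G\,\|\,I)\le D$.

For $\Delta_2$, we have $\|\Delta_2\|\lesssim1$. Removing a diagonal does not increase row norms, so
\[
\md(\Delta_2^2)\le2\md(S_0^2)+2\Big\|\sum_kN_k\Big\|\md\Big(\sum_kN_k\Big)\lesssim D .
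\]
Thus $\DD(I+c'\Delta_2\|I)\le2c'^2\md(\Delta_2^2)\le D$ for small $c'$. Theorem~\ref{t:main}(b) now gives $\DO(I+\theta\Delta_2\|I)\le D$ with $\theta=c'/(300G)$. By convexity, $\DO(I+\theta\Delta/2\,\|\,I)\le D$.\qed

\section{Proof of Theorem~\ref{t:main}(c) and its sharpness}

\paragraph{Upper bounds.} We use a polynomial kernel, in the spirit of~\cite{FF}. Let $\mathcal D$ be the sum of the distinct characters that occur as entries of $\varphi\varphi^*$. Suppose that
\[
k:=(\gamma-1+\mathcal D)/\gamma=\varphi^*W\varphi\quad\text{for some }W\succeq0 .
\]
Then $\tr W=\int k\,dx=1$. Let $U_x$ be the diagonal matrix with diagonal $\varphi(x)$, and consider the density $p(x)=\tr[U_xWU_x^*A]\ge0$. For $A=\varphi(y)\varphi(y)^*$ this density is $k(y-x)$, in additive notation. By linearity, $\Sigma_p=A_{1/\gamma}$ for all $A\in\widehat\K$. Jensen's inequality gives
\[
D(p\|dx)\le\int\tr[U_xWU_x^*f(A)]\,dx=\sum_iW_{ii}f(A)_{ii}\le\md(f(A))\le\min(\DD,\DQ).
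\]
It remains to show that $\mathcal D$ plus a constant of order $d$ is a sum of squares in $\varphi$.

On the torus, $\mathcal D=\prod_i\mathcal D_1(x_i)$ with $|\mathcal D_1|\le b:=4r+1$. By the Fej\'er--Riesz theorem,
\[
b^n+\mathcal D=2^{1-n}\sum_{\varepsilon\in\{\pm1\}^n,\ \prod_i\varepsilon_i=1}\ \prod_i\big(b+\varepsilon_i\mathcal D_1(x_i)\big)
\]
is such a sum of squares, and $b^n\le2^nd$.

On the hypercube, $\mathcal D=\sum_{j\le2r}E_j$, where the $E_j$ are the elementary symmetric polynomials. They satisfy $(j+1)E_{j+1}=E_1E_j-(n-j+1)E_{j-1}$. So $n^{-r}\mathcal D$ is a polynomial of degree $2r$ in $E_1/\sqrt n$, with leading coefficient $1/(2r)!$ and other coefficients $O_r(1)$. Adding a constant $O_r(1)$ makes it non-negative on $\mathbb R$, hence a sum of squares of polynomials of degree at most $r$. Finally, $d=\Theta_r(n^r)$.

\paragraph{Lower bound on the hypercube.} For $r\ge2$, Hilbert~\cite{Hil} showed that some non-negative form $P$ of degree $2r$ in four variables is not a sum of squares. Sums of squares of degree at most $2r$ form a closed cone. So some linear functional $\mathcal L$ on polynomials of degree at most $2r$ is non-negative on squares and has $\mathcal L(P)<0$. After adding a small Gaussian integral and normalizing, $\mathcal L$ is positive on nonzero squares and $\mathcal L(1)=1$.

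Now replace $\mathcal L$ by $g\mapsto\mathcal L(g(\epsilon\,\cdot))$ with $\epsilon$ small. Homogeneity preserves $\mathcal L(P)<0$. By continuity of finitely many positive definite forms, we also get
\begin{equation}\label{loc}
\mathcal L\Big(g^2\prod_{a=1}^4(1-y_a^2)^{k_a}\Big)\ge0\quad\text{whenever }\deg g+\sum_ak_a\le r .
\end{equation}
Split the $n$ variables into four nearly equal groups, with group averages $\bar x\in\mathbb R^4$. Let $\pi_y$ be the product measure with mean $y_a$ on group $a$. For $h$ of degree at most $2r$, define $\tilde\E h=\mathcal L(y\mapsto\E_{\pi_y}h)$. For multilinear $g$ of degree at most $r$, the orthogonal expansion under $\pi_y$ reads
\[
\E_{\pi_y}g^2=\sum_{|S|\le r}(\E_{\pi_y}\partial_Sg)^2\prod_{i\in S}(1-y_{a(i)}^2),
\]
where $a(i)$ is the group of $i$. By~\eqref{loc}, $A=\tilde\E[\varphi\varphi^\top]$ lies in $\widehat\K$.

By the law of large numbers, $\E_{\pi_y}P(\bar x)\to P(y)$ on $[-1,1]^4$ as $n\to\infty$. The degrees are bounded, so the coefficients converge and $\tilde\E P(\bar x)\to\mathcal L(P)<0$. The uniform mean of $P(\bar x)$ is $O(n^{-r})$. If $A_\theta\in\K$, then $0\le O(n^{-r})+\theta\,\tilde\E P(\bar x)$, which forces $\theta=O(n^{-r})$. Lemma~\ref{l:sos} gives $\gamma^{\rm SOS}\ge c_rd$.

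\paragraph{Lower bound on the torus.} We use the following theorem of Rudin~\cite{Rud}. For $n\ge2$, there is a continuous function $\Phi$ on $(-1,1)^n$ with $\Phi(0)=1$ and two properties. The kernel $\Phi(\xi-\xi')$ is positive semidefinite on $(-\frac12,\frac12)^n$. The function $\Phi$ is not the restriction of the Fourier transform of a finite positive measure.

With $L=2r+1$, the matrix $A_{\omega\omega'}=\Phi((\omega-\omega')/L)$ lies in $\widehat\K$. Suppose that $\gamma:=\gamma^{\rm SOS}=o(L^n)$ along a sequence $r\to\infty$. By Lemma~\ref{l:sos}, $A+(\gamma-1)I$ is the moment matrix of a positive measure. Extend this measure periodically to $\mathbb R^n$, and let $\mu_r$ be its image under $x\mapsto Lx$. Let $g(y)=\int\hat g(\xi)e^{2i\pi\xi^\top y}d\xi$ with $\hat g\in C_c^\infty((-1,1)^n)$. Poisson summation gives
\[
\int g\,d\mu_r=L^{-n}\sum_\omega\hat g(\omega/L)\Phi(\omega/L)+L^{-n}(\gamma-1)\hat g(0)\ \longrightarrow\ \int\hat g\,\Phi .
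\]
Fix one such function $g_0\ge0$ with $g_0(0)=1$. Applying the identity to its translates shows that the $\mu_r$-masses of unit balls are uniformly bounded. So a subsequence converges vaguely to a positive measure $\mu$, and $\int g\,d\mu=\int\hat g\,\Phi$ for all $g$ as above.

Taking $g=g_0(\epsilon\,\cdot)$ with $\epsilon\to0$, Fatou's lemma shows that $\mu$ is finite. Its Fourier transform then equals $\Phi$ on $(-1,1)^n$, which is a contradiction. Hence $\gamma^{\rm SOS}\ge c_nL^n=c_nd$.\qed

\end{document}
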